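# THE COST OF PREDICTING THE LIMIT OF AUGMENTED LAGRANGIAN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a convex cone-constrained problem in Hilbert spaces has many primal or dual solutions, an augmented Lagrangian method with constant parameter selects one of them according to its starting point. This paper determines, up to absolute constants, how many subproblems must be solved to locate the selected solution within $\varepsilon$ times the initial distance to the solution set. The subproblem solver is a black box with the same parameter, the dimension is unrestricted, an error bound of modulus $\kappa$ holds, and $\kappa$ and $1/\varepsilon$ exceed absolute constants. For the multipliers of the classical method the answer is $\kappa\log(1+1/\sqrt{\kappa\varepsilon})$, for deterministic and randomized algorithms alike. For the doubly augmented method and deterministic algorithms it is $\kappa^2\log(1/\varepsilon)$, the cost of running the method. The first result rests on an algorithm that needs a dual solution but no error bound. It reproduces $T$ iterations of the classical method, or of gradient descent on a smooth convex function, to the same accuracy with $O(\min\{T,\sqrt{T/\varepsilon}\})$ calls. This count is also optimal.

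**Key words:** *augmented Lagrangian, solution selection, inexact solutions, acceleration, oracle complexity*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05, 47J25*

---

## 1 Introduction

The method of multipliers is due to Hestenes [4] and Powell [15]. Rockafellar [16] identified it with the proximal point method for the dual problem, and introduced a variant which regularizes the primal variables too. Both apply to the problem

$$(P)\qquad \min\ g(x)\quad\text{s.t.}\quad -G(x)\in K .$$

Here $X$ and $Y$ are real Hilbert spaces, $K\subset Y$ is a closed convex cone with positive polar $K^*$, $g:X\to\mathbb R$ is convex, $G:X\to Y$ is $K$-convex, and both maps are continuous. A constant penalty parameter can be made equal to one by rescaling $g$ and $G$, so let

$$\bar L(x,y)=g(x)+\tfrac12\, d(y+G(x),-K)^2 .$$

The *classical method* is

$$x^{k+1}\in\arg\min_x \bar L(x,y^k),\qquad y^{k+1}=P_{K^*}\big(y^k+G(x^{k+1})\big),\tag{1}$$

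and the *doubly augmented method* is

$$x^{k+1}=\arg\min_x\Big[\bar L(x,y^k)+\tfrac12\|x-x^k\|^2\Big],\qquad y^{k+1}=P_{K^*}\big(y^k+G(x^{k+1})\big).\tag{2}$$

Iusem and Gárciga Otero [5] extended (2) to Banach spaces. Gárciga Otero [2] pointed out that its theory does not say how the accumulation points depend on the starting point. He added a projection step, of the kind introduced by Solodov and Svaiter [20], which forces strong convergence to the Karush-Kuhn-Tucker (KKT) pair closest to the starting point. That step replaces the limit by another one. It leaves open whether the limit of the original method can be found in any way other than by running it. For the simplex method, a question of this kind was studied in [1].

The purpose of this paper is to answer that question in Hilbert spaces, with cost measured by the number of subproblems solved. Assume that the distance to the solution set is at most $\kappa$ times the length of a step, and let $\varepsilon$ be the accuracy relative to the initial distance. The costs are as follows.

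| | some solution | running the method | the limit of the method |
|---|---|---|---|
| multipliers of (1) | $O(\sqrt\kappa\log\frac1\varepsilon)$ | $O(\kappa\log\frac1\varepsilon)$ | $\Theta\big(\kappa\log(1+\frac1{\sqrt{\kappa\varepsilon}})\big)$ |
| pairs of (2) | $O(\kappa\log\frac1\varepsilon)$ | $O(\kappa^2\log\frac1\varepsilon)$ | $\Theta(\kappa^2\log\frac1\varepsilon)$ |

In each row $\kappa$ refers to the step of that method. The first column is obtained by restarting the fast gradient method [9, 11] or Halpern's iteration [7], which in general changes the limit. The second is standard. The third is proved here, for $\kappa\ge2000$ and $\varepsilon\le10^{-6}$ in unrestricted dimension. The lower bound covers randomized algorithms in the first row and deterministic ones in the second.

Thus the very multiplier selected by (1) can be computed at the accelerated cost $\sqrt{\kappa/\varepsilon}$ when $\varepsilon\ge1/\kappa$. When $\varepsilon\le1/\kappa^2$, no algorithm improves on (1) by more than a constant factor. For (2) there is no shortcut anywhere in the stated range.

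The upper bound comes from a result that needs no error bound: $T$ iterations of (1) can be reproduced to relative accuracy $\varepsilon$ with $O(\min\{T,\sqrt{T/\varepsilon}\})$ subproblems, and this is optimal. The same holds for gradient descent on any smooth convex function with a minimizer, the step being the reciprocal of the smoothness constant.

For quadratic functions, a square-root speed-up follows from Chebyshev approximation of $\lambda^T$, with logarithmic dependence on $\varepsilon$ (see [18]). For general convex functions the closest earlier results are the optimal error estimates for the implicit Euler scheme [13, 17]. Combining such estimates with a fast gradient method is the starting point here. To avoid losing a logarithm, the relative error criterion of [19] is replaced by one that compares the error with the *change* of the gradient. To my knowledge, neither the sharp upper bounds nor the lower bounds were known.

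Section 2 contains the preliminaries and the algorithm, which is analyzed in Section 3. Section 4 proves its optimality, and Section 5 treats the doubly augmented method.

## 2 Preliminaries and Algorithm

The subproblems in (1) are assumed to have solutions. Define $\varphi(y)=-\inf_x[g(x)+\langle y,G(x)\rangle]$ for $y\in K^*$, and $\varphi(y)=+\infty$ otherwise. Let

$$f(y)=\min_w\Big[\varphi(w)+\tfrac12\|w-y\|^2\Big].$$

As in [16], $f$ is convex, $\nabla f$ is $1$-Lipschitz, and (1) reads

$$y^{k+1}=Jy^k,\qquad Jy=\operatorname{prox}_\varphi(y)=y-\nabla f(y).\tag{3}$$

Moreover, $\min_x\bar L(x,y)=\frac12\|y\|^2-f(y)$. Accordingly, a *call* at $y$ returns $f(y)$ and $\nabla f(y)$. Only the convexity and smoothness of $f$ matter in Theorems 1 and 2, so these are also theorems on gradient descent.

Method (2) reads $z^{k+1}=Jz^k$, where $z=(x,y)$ and $J$ is now the resolvent of the saddle-point operator [16]. In this case a call at $z$ returns $Jz$.

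In both cases $J$ is firmly nonexpansive. Its set $S$ of fixed points consists of the dual solutions for (1), and of the KKT-pairs for (2). It is assumed that $S\ne\emptyset$, and $R$ denotes the distance from the starting point to $S$. Some results use the error bound

**(EB)** $\quad d(z,S)\le\kappa\|z-Jz\|$ for all $z$, where $\kappa\geq1$.

Under (EB), firm nonexpansiveness gives $d(Jz,S)^2\le(1-\kappa^{-2})\,d(z,S)^2$. Hence the strong limit $\Pi z=\lim_kJ^kz$ exists. The map $\Pi$ is nonexpansive, and

$$\Pi J=\Pi,\qquad \|z-\Pi z\|\le2\,d(z,S).\tag{4}$$

An *algorithm* knows the space, the starting point and the relevant parameters among $\kappa,\varepsilon,T$. Each of its queries, and its output, is an arbitrary Borel function of the earlier answers and, if it is randomized, of a random seed. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

Two known estimates will be needed. Let $\psi$ be convex, with $\beta$-Lipschitz gradient and a minimizer $w^*$. Starting at $w^\circ$ and using $N$ gradients, Nesterov's method [11] finds $w'$ with $\psi(w')-\psi(w^*)\le2\beta\|w^\circ-w^*\|^2/N^2$. Starting at $w'$ and using $N$ gradients, the method OGM-G of Kim and Fessler [6] finds $w$ with $\|\nabla\psi(w)\|^2\le4\beta[\psi(w')-\psi(w^*)]/N^2$. As observed in [12], the two together give

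$$\|\nabla\psi(w)\|\le3\beta\|w^\circ-w^*\|/N^2 .\tag{5}$$

The following algorithm replaces blocks of iterations of (3) by single inexact implicit steps. Its data are integers $0\le T_1\le\dots\le T_{L+1}$, with $L\ge1$, which determine when the block length is doubled.

**Algorithm**

1. Compute $y^1,\dots,y^{T_1+1}$ by (3). Set $k_{-1}=T_1$, $k_0=T_1+1$, $m_0=1$, $v^0=y^{k_0}$, $q^0=\nabla f(y^{T_1})$ and $i=l=1$.

2. Set $m_i=2^l$ and $k_i=k_{i-1}+m_i$. Find $w^i$ such that the vectors
$$q^i=\nabla f(w^i),\qquad v^i=v^{i-1}-m_iq^i$$
satisfy
$$\|w^i-v^i\|\le\frac{m_i}{8}\,\|q^i-q^{i-1}\|.\tag{6}$$

3. If $k_{i-1}\ge T_{l+1}$, increase $l$ by one. Stop if $l=L+1$. Otherwise increase $i$ by one and return to step 2.

The approximation to $y^k$ is $\hat y^k=y^k$ for $k\le k_0$, and $\hat y^k=v^i$ for $k_{i-1}<k\le k_i$. It is defined for all $k\le T_{L+1}$.

Observe that $m_{i-1}\le m_i\le2m_{i-1}$. The first step $i$ of level $l$ has $k_{i-2}\ge T_l$, and level $l$ has at most $2^{-l}(T_{l+1}-T_l)+2$ steps.

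## 3 Convergence Analysis

The first result shows that the error criterion can be met at a cost that does not depend on the final accuracy.

**Proposition 1 (Cost of a step).** *A point $w^i$ satisfying (6), together with $q^i$, can be computed with at most $19\sqrt{m_i}$ calls.*

*Proof.* Write $m=m_i$ and $\psi(w)=f(w)+\|w-v^{i-1}\|^2/(2m)$. Let $w^i$ be the point given by (5) with $\beta=2$, $N=\lceil8\sqrt m\rceil$ and $w^\circ=v^{i-1}-mq^{i-1}$. This takes $2N+1\le19\sqrt m$ calls, including the one for $q^i$.

Put $r=\|w^i-v^i\|=m\|\nabla\psi(w^i)\|$. Strong convexity of $\psi$ gives $\|w^i-w^*\|\le r$. By (5),

$$10r\le\|w^\circ-w^*\|\le\|w^\circ-v^i\|+2r=m\|q^i-q^{i-1}\|+2r,$$

which is (6). □

For the exact sequence (3), put $\gamma_k=\|\nabla f(y^k)\|$ and $q_{ab}=(y^a-y^b)/(b-a)$ for $a<b$. The next lemma says that wherever $\gamma_k$ changes little, the sequence moves with nearly constant average velocity, and a block of its steps is nearly an implicit step.

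**Lemma 1 (Regularity of the iterates).** *The sequence $\{\gamma_k\}$ is nonincreasing, and:*

i) $\sum_kk\gamma_k^2\le R^2/2$. *In particular, $\gamma_k\le R/k$.*

ii) $\langle\nabla f(w)-q_{ab},\,w-y^b\rangle\ge-(b-a)(\gamma_a^2-\gamma_b^2)$ *for all $w$ and all $a<b$.*

iii) $\|q_{bc}-q_{ab}\|^2\le32(\gamma_a^2-\gamma_c^2)$ *whenever $0<b-a\le c-b$.*

*Proof.* Monotonicity follows from nonexpansiveness of $J$. Recall the inequality

$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12\|\nabla f(y')-\nabla f(y)\|^2 .$$

With $(y,y')=(y^{k+1},y^k)$, and then with $(y,y')=(y^k,y^*)$ for $y^*\in S$, it gives

$$f(y^k)-f(y^{k+1})\ge\gamma_{k+1}^2,\qquad 2[f(y^k)-f(y^*)]\le\|y^k-y^*\|^2-\|y^{k+1}-y^*\|^2.\tag{7}$$

Hence $\sum_kk\gamma_k^2=\sum_{j\ge0}\sum_{k>j}\gamma_k^2\le\sum_{j\ge0}[f(y^j)-f(y^*)]\le\frac12\|y^0-y^*\|^2$, proving (i).

Let $a\le k<b$. Add the gradient inequality at $w$, evaluated at $y^b$, to the gradient inequality at $y^k$, evaluated at $w$. Using (7),

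$$\langle\nabla f(w)-\nabla f(y^k),w-y^b\rangle\ge f(y^k)-f(y^b)-\langle\nabla f(y^k),y^k-y^b\rangle\ge-(b-k)(\gamma_a^2-\gamma_b^2).$$

Averaging over $k$ gives (ii).

Finally, $\|q_{ab}\|\le\gamma_a$, while convexity and (7) give $\langle\nabla f(y^a),q_{ab}\rangle\ge\gamma_b^2$. So $\|\nabla f(y^a)-q_{ab}\|^2\le2(\gamma_a^2-\gamma_b^2)$, and the same holds with $c$ in place of $b$. Item (iii) follows from $q_{bc}-q_{ab}=\frac{c-a}{c-b}(q_{ac}-q_{ab})$, since the factor is at most $2$. □

**Proposition 2 (Tracking).** *For every $k\le T_{L+1}$,*

$$\|\hat y^k-y^k\|\le5\Big(\sum_{l=1}^L4^l\gamma_{T_l}^2\Big)^{1/2}.$$

*Proof.* Put $\bar q^i=q_{k_{i-1}k_i}$, $d^i=v^i-y^{k_i}$ and $e^i=m_i(q^i-\bar q^i)$. For $i\ge1$, put also $r_i=\|w^i-v^i\|$ and $\Delta_i=\gamma_{k_{i-2}}^2-\gamma_{k_i}^2$. Then $d^0=e^0=0$ and $d^{i-1}=d^i+e^i$.

Lemma 1(ii) with $w=w^i$ gives $\langle e^i,d^i\rangle\ge-m_i^2\Delta_i-r_i\|e^i\|$. Therefore

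$$\|d^i\|^2=\|d^{i-1}\|^2-2\langle e^i,d^i\rangle-\|e^i\|^2\le\|d^{i-1}\|^2+2m_i^2\Delta_i+2r_i^2-\tfrac12\|e^i\|^2.\tag{8}$$

By (6) and Lemma 1(iii), $8r_i\le\|e^i\|+2\|e^{i-1}\|+m_i\sqrt{32\Delta_i}$. Squaring and summing,

$$2\sum_{i=1}^nr_i^2\le\frac{30}{64}\sum_{i=1}^n\|e^i\|^2+3\sum_{i=1}^nm_i^2\Delta_i .$$

When (8) is summed, its negative terms absorb the first sum on the right. Thus $\|d^n\|^2\le5\sum_{i\le n}m_i^2\Delta_i$ for every $n$.

The sum of the $\Delta_i$ over level $l$ telescopes to at most $2\gamma_{T_l}^2$. Hence $\|d^n\|^2\le10\sum_l4^l\gamma_{T_l}^2$. If step $n$ has level $l$ and $k_{n-1}<k\le k_n$, then $\|y^k-y^{k_n}\|\le2^l\gamma_{T_l}$. The result follows because $\sqrt{10}+1<5$. □

**Theorem 1 (Fast reproduction of the iterates).** *Let $S\neq\emptyset$, $T\ge1$ and $0<\varepsilon\le1$. With $O(\min\{T,\sqrt{T/\varepsilon}\})$ calls, and without knowledge of $R$, one can compute points $\hat y^k$ such that $\|\hat y^k-y^k\|\le\varepsilon R$ for all $k\le T$, where $\{y^k\}$ is generated by (1).*

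*Proof.* If $\varepsilon T<60$, run (3) itself. Otherwise let $L\ge1$ be the largest integer with $2^L\le\varepsilon T/30$, and take $T_l=\lceil(2/3)^{L+1-l}T\rceil$. By Proposition 2 and Lemma 1(i), the error is at most

$$5R\sum_{l=1}^L\frac{2^l}{T_l}\le\frac{5R\,2^{L+1}}{T}\sum_{j\ge1}\Big(\frac34\Big)^j=\frac{30R\,2^L}{T}\le\varepsilon R .$$

By Proposition 1, and since $2\sqrt2/3<1$, the number of calls is at most

$$T_1+1+19\sum_{l=1}^L\big(2^{-l/2}T_{l+1}+2^{1+l/2}\big)=O\big(2^{-L/2}T+2^{L/2}\big)=O\big(\sqrt{T/\varepsilon}\big).\qquad\square$$

**Theorem 2 (Fast computation of the limit).** *Suppose that method (1) satisfies (EB), and let $0<\varepsilon\le1/2$. A point within $\varepsilon R$ of $\lim_ky^k$ can be computed deterministically with*

$$O\Big(\kappa\log\Big(1+\frac1{\sqrt{\kappa\varepsilon}}\Big)\Big)$$

*calls.*

*Proof.* Let $T=\lceil8\kappa\rceil$, $n=\lfloor\log_2(1/\varepsilon)\rfloor+1$, and $\varepsilon_j=2^j\varepsilon/8\le1/8$ for $0\le j<n$. Starting from $u^0=y^0$, use Theorem 1 to find $u^{j+1}$ with

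$$\|u^{j+1}-J^Tu^j\|\le\varepsilon_j\,d(u^j,S).$$

By (EB) and Lemma 1(i), $d(J^Tu^j,S)\le d(u^j,S)/8$. Hence $d(u^j,S)\le4^{-j}R$. By (4) and nonexpansiveness of $\Pi$,

$$\|u^n-\Pi y^0\|\le2\cdot4^{-n}R+\sum_{j<n}\varepsilon_j4^{-j}R\le\varepsilon R .$$

With $a=(\kappa\varepsilon)^{-1/2}$, the number of calls is $O\big(\kappa\sum_{j\ge0}\min\{1,2^{-j/2}a\}\big)=O(\kappa\log(1+a))$. □

If subproblems with larger penalty parameters are counted as single operations, the same analysis gives an exponential reduction.

**Corollary 1 (Variable penalties).** *Suppose that $\operatorname{prox}_{\rho\varphi}$, the step of the classical method with penalty $\rho$, can be evaluated for every $\rho\ge1$. For $T\ge2$, the points in Theorem 1 can then be computed with $O(\varepsilon^{-1}\log T)$ such evaluations.*

*Proof.* The point $w^i=\operatorname{prox}_{m_if}(v^{i-1})$ satisfies (6) with $w^i=v^i$. It costs one evaluation, since $\operatorname{prox}_{mf}(v)=[v+m\operatorname{prox}_{(m+1)\varphi}(v)]/(m+1)$. Take $n=\lceil6/\varepsilon\rceil$, $T_l=2^ln$ and $L=\lceil\log_2T\rceil$, so that each level has at most $n+2$ steps.

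The indices $T_l/2<k\le T_l$ contribute at least $\frac38T_l^2\gamma_{T_l}^2$ to the sum in Lemma 1(i). Hence $\sum_l4^l\gamma_{T_l}^2\le4R^2/(3n^2)$, and Proposition 2 applies. □

## 4 Optimality

Smoothed maxima of affine functions with hidden orthogonal directions are a standard source of lower bounds [3, 10], and so is the random choice of those directions [21]. Here the difficulty must lie in finding the selected minimizer, and not merely some minimizer. The affine functions are therefore arranged in groups along the tangents of a parabola. The iterates visit every group, and each visit displaces them permanently. A call, however, discloses at most two directions.

Fix integers $m\ge1$, $N\ge2$ and $Q\ge0$. Put

$$\tau=30m^2N,\qquad \sigma=\frac1{19(mN)^{3/2}},\qquad n=N+\Big\lceil\frac{2Q}m\Big\rceil,\qquad t_i=\Big(1-\frac1N\Big)^i .$$

Then

$$12m\sigma^2\le\frac1{\tau N^2},\qquad |t_i-t_{i'}|\ge\frac{t_i}N\quad(i'\ne i).\tag{9}$$

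Let $e_{ij}$, for $1\le i\le n$ and $1\le j\le m$, be orthonormal vectors in $\mathbb R^d$. The indices with the same $i$ form a *group*. For $y=(t,u)\in\mathbb R\times\mathbb R^d$ define

$$p_i(t)=\frac{t^2-(t-t_i)^2}{2\tau},\qquad \ell_{ij}(y)=p_i(t)+\sigma t_i\langle e_{ij},u\rangle-2j\sigma^2t_i^2,$$

$$h_{ij}(y)=\frac{\tau}{t_i}\ell_{ij}(y)=t-\frac{t_i}2+\tau\sigma\langle e_{ij},u\rangle-2j\tau\sigma^2t_i .$$

For a set $I$ of indices, let

$$\varphi_I(y)=\max\Big\{\|y\|^2-4,\ \ \frac{t_+^2}{4\tau},\ \ \max_{(i,j)\in I}\ell_{ij}(y),\ \ \max_{(i,j)\in I}\frac{h_{ij}(y)_+^2}{4\tau}\Big\}.\tag{10}$$

The differentiable convex functions in this maximum are called *pieces*. Write $\varphi$ for the function with all indices, and take $y^0=(1,0)$.

This $\varphi$ is the negative dual function of (P) with $g=\varphi^*$, $G(x)=-x$ and $K=\{0\}$. The conjugate $\varphi^*$ is finite because of the first piece. The primal solution of the subproblem at $y$ is $\nabla f(y)$, so it carries no further information.

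**Lemma 2 (Error bound).** *For this problem $0\in S$, $R=1$, and (EB) holds with $\kappa=10\tau$.*

*Proof.* Here $\min\varphi=0$, and $S$ is the intersection of the ball $\{\|y\|\le2\}$ with the polyhedron $C=\{t\le0,\ h_{ij}\le0\ \text{for all } i,j\}$. This gives the first two claims.

Decreasing $t$ shows that $d(y,C)\le2\sqrt{\tau\varphi(y)}$. The projection of $y$ onto $C$ has norm at most $\|y\|$. Shrinking it radially into the ball keeps it in $C$ and moves it by at most $(\|y\|-2)_+\le\sqrt{\varphi(y)}$. Thus $d(y,S)^2\le9\tau\varphi(y)$.

For $w=Jy$, convexity gives $\varphi(w)\le\|y-w\|\,d(w,S)$. Hence $d(w,S)\le9\tau\|y-w\|$, and (EB) follows. □

**Lemma 3 (Permanent displacement).** *The iterates $y^k=(t^k,u^k)$ satisfy $\|y^k\|\le1$ and $0<t^k\le e^{-k/(5\tau)}$. If $t^k<t_i$, then $\langle e_{ij},u^k\rangle\le-m\sigma t_i$ for every $j$.*

*Proof.* Since $0\in S$, it holds that $\|y^k\|\le1$, so the first piece is never active. The step $y^{k-1}-y^k$ is a convex combination of gradients of pieces active at $y^k$. Hence $\langle e_{ij},u^k\rangle$ is nonincreasing in $k$, and $h_{ij}(y^k)<t^k$.

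If $t^k\le0$, all active gradients vanish and $y^k=y^{k-1}$. By induction, therefore, $t^k>0$, and the pieces $(h_{ij})_+^2/(4\tau)$ are never active. An active $\ell_{ij}$ has $p_i(t^k)\ge(t^k)^2/(4\tau)$, which implies $t^k/4\le t_i\le2t^k$. Consequently

$$1+\frac1{4\tau}\le\frac{t^{k-1}}{t^k}\le1+\frac2\tau .\tag{11}$$

This gives the bound on $t^k$.

Let $W_{ij}^k$ be the total weight given to $\ell_{ij}$ in the first $k$ steps. Then

$$\langle e_{ij},u^k\rangle=-\sigma t_iW_{ij}^k,\qquad \ell_{ij}(y^k)=p_i(t^k)-\sigma^2t_i^2\,(W_{ij}^k+2j).$$

Consider the window $[t_i,\,t_i(1+\frac1{4N})]\subset(0,1)$. Its logarithmic length is at least $1/(5N)$, so by (11) it contains at least $\tau/(10N)=3m^2$ of the $t^k$. On this window, $p_i(t)$ exceeds $t^2/(4\tau)$ and every other $p_{i'}(t)$ by at least $t_i^2/(4\tau N^2)$. By (9), this margin is at least $3m\sigma^2t_i^2$.

Suppose that $W_{ij}^k<m$ for some $j$ at the last iterate in the window. Until then $W_{ij}+2j<3m$. So, in the window, $\ell_{ij}$ exceeds all pieces outside group $i$, and the group receives total weight at least $3m^2$.

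On the other hand, whenever $\ell_{ij'}$ is active up to that time, $W_{ij'}+2j'\le W_{ij}+2j<3m$. So each of the $m$ members has total weight less than $3m$, a contradiction. □

Put $\alpha=\sigma t_n/48$. Call $y=(t,u)$ *blind outside* $I$ if $|\langle e_{ij},u\rangle|\le\alpha\|y\|$ for all $(i,j)\notin I$.

**Lemma 4 (Information in a call).** *If $y$ is blind outside $I$, there is $I'\supset I$, with $|I'|\le|I|+2$, such that a call at $y$ has the same answer for $\varphi$ and for $\varphi_{I'}$.*

*Proof.* Let $w=(t',u')=\operatorname{prox}_\varphi(y)$, and write $y-w$ as a convex combination of gradients of pieces active at $w$. It suffices to show that this can be done with pieces of some such $\varphi_{I'}$.

Since $\tau^{-1}+\tau\sigma^2\le1$, every piece but the first has value at most $\max\{\|w\|,\|w\|^2/4\}$ at $w$, and gradient of norm at most $\max\{1,\|w\|/2\}$. If $\|w\|\ge4$, only the first piece is active and $I'=I$ works.

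Otherwise $\|y\|\le12$. Moreover,

$$(1+2\lambda)u'=u-\sum c_{ij}e_{ij},$$

where $\lambda\ge0$ is the weight of the first piece and all $c_{ij}\ge0$. Let $(i,j)\notin I$. Then $\langle e_{ij},u'\rangle\le12\alpha\le\sigma t_i/4$, so $h_{ij}(w)<t'$.

The piece $(h_{ij})_+^2/(4\tau)$ can thus be active only if $t'\le0$. In that case it has the same value and gradient as $t_+^2/(4\tau)$, to which its weight can be transferred. It follows that $c_{ij}\le\sigma t_i$, and

$$p_i(t')-\big(2j+\tfrac54\big)\sigma^2t_i^2\ \le\ \ell_{ij}(w)\ \le\ p_i(t')-\big(2j-\tfrac14\big)\sigma^2t_i^2 .\tag{12}$$

So, among the indices of a group that lie outside $I$, only the one with smallest $j$ can be active.

Now let $i\ne i'$ be groups not contained in $I$, with $t_i$ in the closed interval between $t'$ and $t_{i'}$. By (9),

$$p_i(t')-p_{i'}(t')\ge\frac{(t_i-t_{i'})^2}{2\tau}\ge6m\sigma^2t_i^2 .$$

By (12), no $\ell_{i'j'}$ with $(i',j')\notin I$ is active. Hence at most one new index is needed on each side of $t'$. □

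**Proposition 3 (Hard instances).** *For every randomized algorithm making at most $Q$ calls there is a problem of the form above for which the following holds with probability at least $2/3$. The output has distance at least*

$$\frac{16^{-Q/(mN)}}{320N}$$

*from $\lim_ky^k$ and, if $Q\le mN$, also from every $y^k$ with $k\ge30\tau$.*

*Proof.* One may assume that exactly $Q$ calls are made. Regard the output as query $Q+1$. Choose the orthonormal system uniformly at random.

For each chain $\emptyset=I_0\subset I_1\subset\dots\subset I_Q$, consider the run in which query $r$ is answered using $\varphi_{I_r}$. In that run, query $r+1$ depends only on the seed and on the vectors indexed by $I_r$. Given these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $d-mn$. By Chebyshev's inequality, query $r+1$ fails to be blind outside $I_r$ with probability at most $mn/(\alpha^2(d-mn))$.

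The number of chains does not depend on $d$. For large $d$, therefore, no failure occurs in any of these runs with probability at least $2/3$. By Fubini's theorem, this remains true for some fixed orthonormal system.

On that event, Lemma 4 shows inductively that the true run is one of these runs, with $|I_Q|\le2Q$. The output $\hat y$ is blind outside $I_Q$, and at least $mN$ indices lie outside $I_Q$.

If $\|\hat y\|>2$, its distance from every iterate exceeds $1$. Otherwise Lemma 3 gives, whenever $t^k<t_n$,

$$\|\hat y-y^k\|\ge\sqrt{mN}\,(m\sigma t_n-2\alpha)\ge\frac{t_n}{20N}.$$

This passes to the limit. Finally, $t_n\ge4^{-n/N}\ge16^{-1-Q/(mN)}$. If $Q\le mN$, then $t_n\ge1/256>e^{-6}$, so $t^k<t_n$ for $k\ge30\tau$. □

**Theorem 3 (Optimality).** *Let $\kappa,T\ge2000$ and $0<\varepsilon\le10^{-6}$. Consider randomized algorithms which must succeed, with probability at least $1/2$, on every finite-dimensional instance of method (1) in the stated class.*

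i) *Computing $y^T$ within $\varepsilon R$, when $S\ne\emptyset$, requires $\Omega(\min\{T,\sqrt{T/\varepsilon}\})$ calls in the worst case.*

ii) *Computing $\lim_ky^k$ within $\varepsilon R$, under (EB), requires $\Omega\big(\kappa\log(1+1/\sqrt{\kappa\varepsilon})\big)$ calls in the worst case.*

*Proof.* Let $M=T/900$ in case (i), and $M=\kappa/300$ in case (ii). Whenever $m^2N\le M$, one has $30\tau\le T$ or $10\tau\le\kappa$, respectively, so Lemma 2 and Proposition 3 apply. Take

$$N=\Big\lfloor\min\Big\{M,\frac1{6000\varepsilon}\Big\}\Big\rfloor\ge2,\qquad m=\big\lfloor\sqrt{M/N}\big\rfloor .$$

With $Q\le mN$ calls, the error is at least $1/(5120N)>\varepsilon$ with probability at least $2/3$. So a successful algorithm has

$$Q>mN\ge\tfrac12\sqrt{MN}=\Omega\big(\min\{M,\sqrt{M/\varepsilon}\}\big).$$

This proves (i), and also (ii) when $\kappa\varepsilon\ge1/4$.

If $\kappa\varepsilon<1/4$, take instead $m=1$ and $N=\lfloor M\rfloor$. Success requires $16^{-Q/N}\le320N\varepsilon\le2\kappa\varepsilon$. Hence $Q=\Omega\big(\kappa\log\frac1{\kappa\varepsilon}\big)$, which completes (ii). □

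## 5 The Doubly Augmented Method

Lemma 1 has no counterpart for (2), whose iterates can rotate in the primal-dual space. The next lemma shows that a slow rotation cannot be imitated by polynomials of much lower degree, even if the frequencies are kept away from zero. The passage from polynomials to arbitrary deterministic algorithms uses Nemirovski's rotation argument [8]; see also [14].

**Lemma 5 (Slow rotations).** *Let $0<\beta\le1/100$, let $k\geq\beta^{-2}$ be an integer, and put $\delta=\frac12e^{-9k\beta^2}$. There are $\theta_1,\dots,\theta_n\in[\beta,\pi/2)$ and reals $\lambda_l$, with $\sum_l|\lambda_l|=1$, such that*

$$\sum_l\lambda_l\cos^k\theta_l\,\cos k\theta_l\ge\delta,\qquad \sum_l\lambda_lP(\cos^2\theta_l)=0$$

*for every polynomial $P$ of degree at most $k/100$.*

*Proof.* Suppose that such a $P$ satisfies $|P(\cos^2\theta)-\cos^k\theta\cos k\theta|\le\delta$ on $[\beta,\pi/2)$. Substitute $\cos\theta=\cos\beta\cos\psi$. Then $H(\psi)=P(\cos^2\beta\cos^2\psi)$ is a trigonometric polynomial of degree at most $k/50$, and $|H|\le2$ on $\mathbb R$. For $\theta\in[2\beta,3\beta]$,

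$$0<\frac{d\psi}{d\theta}=\frac{\sin\theta}{\sqrt{\sin^2\theta-\sin^2\beta}}\le2 .$$

This interval contains $r+1=\lfloor k\beta/\pi\rfloor$ consecutive multiples of $\pi/k$, and $r\ge29k\beta^2$. At these points $\cos^k\theta\ge e^{-9k\beta^2}=2\delta$, while $\cos k\theta$ alternates between $1$ and $-1$.

So $H$ has $r$ zeros in an interval of length at most $2\pi r/k$, and $|H|\ge\delta$ at its endpoints. The interpolation remainder formula and Bernstein's inequality $\|H^{(r)}\|_\infty\le2(k/50)^r$ give

$$\delta\le\frac2{r!}\Big(\frac k{50}\Big)^r\Big(\frac{2\pi r}k\Big)^r\le2\Big(\frac{2\pi e}{50}\Big)^r\le2e^{-29k\beta^2}<\delta,$$

a contradiction.

By compactness in the space of polynomials, approximation within $\delta$ already fails on a finite subset of $[\beta,\pi/2)$. The Hahn-Banach theorem, for the maximum norm on that subset, supplies the $\lambda_l$. □

**Theorem 4 (No shortcut).** *Let $\kappa\ge2000$ and $0<\varepsilon\le10^{-6}$. For method (2) under (EB), the worst-case number of calls needed by a deterministic algorithm to compute $\lim_kz^k$ within $\varepsilon R$ is $\Theta(\kappa^2\log(1/\varepsilon))$. The lower bound holds already for finite-dimensional linear programs.*

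*Proof.* By (4) and the estimate preceding it, $\lceil2\kappa^2\log(2/\varepsilon)\rceil$ iterations of (2) suffice. For the lower bound, apply Lemma 5 with

$$\beta=\frac5\kappa,\qquad k=\Big\lfloor\frac1{9\beta^2}\log\frac1{32\varepsilon}\Big\rfloor .$$

Then $k\beta^2\ge1$ and $\delta\ge16\varepsilon$. It will be shown that $Q=\lfloor k/200\rfloor$ calls are not enough.

*Two problems.* Let $D=\operatorname{diag}(\tan\theta_l)$, $b_l=\sqrt{|\lambda_l|}$ and $b'_l=\operatorname{sign}(\lambda_l)\,b_l$. On $\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R^Q$ put

$$B=D\oplus D\oplus I,\qquad C=(I+B^2)^{-1},\qquad p^0=(b,0,0).$$

Take $a=(b',0,0)$ in the first problem and $a=(0,b',0)$ in the second. With $\Lambda=2/\delta$, each problem is

$$\min_{p,s}\ 0\quad\text{s.t.}\quad Bp=0,\qquad\Lambda(\langle a,p\rangle-s)\le0 .$$

Denote the multipliers by $q$ and $\eta$. The image $z'=Jz$ of $z=(p,s,q,\eta)$ is the unique solution of

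$$\begin{aligned}p'&=C(p-Bq-\Lambda\eta'a),& s'&=s+\Lambda\eta',\\ q'&=q+Bp',&\eta'&=\big[\eta+\Lambda(\langle a,p'\rangle-s')\big]_+ .\end{aligned}\tag{13}$$

In both problems $S=\{(0,s,0,0):s\ge0\}$. Start at $z^0=(p^0,0,0,0)$, so that $R=1$.

To check (EB), let $\nu=\|z-z'\|$. The eigenvalues of $B$ are at least $\beta$, and $p-p'=Bq'+\Lambda\eta'a$. Hence (13) gives

$$\|p'\|\le\nu/\beta,\qquad 0\le\eta'\le\Lambda\eta'\le\nu,\qquad\|q'\|\le2\nu/\beta,\qquad -s'\le\|p'\|+\nu .$$

Thus $d(z,S)\le(4/\beta+3)\nu\le\kappa\nu$.

*Their limits differ.* In the second problem, $p$ and $q$ stay in the first summand, and $s$ and $\eta$ stay equal to zero.

In the first problem, $s$ is nondecreasing. Without the term $\Lambda\eta'a$, the recursion for $(p,q)$ is linear and nonexpansive, and multiplies $p_l+\mathrm iq_l$ by $e^{\mathrm i\theta_l}\cos\theta_l$. By Lemma 5 it would give $\langle a,p^k\rangle\ge\delta$. The omitted terms have total norm $s^k$, so in fact $\langle a,p^k\rangle\ge\delta-s^k$.

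Also $\Lambda(\langle a,p^k\rangle-s^k)\le\eta^k\le\|z^k\|\le1$. Together these give $s^k\ge\delta/4$. Hence the $s$-coordinates of the two limits differ by at least $4\varepsilon$.

*They cannot be distinguished.* Orthogonal changes of the variables $p$ and $q$ produce linear programs with the same properties. Let $E_r$ be spanned by the first $r$ coordinate vectors of the third summand, and set

$$X_r=\operatorname{span}\{C^ip^0,C^ia:0\le i\le r\}\oplus E_r,\qquad Y_r=\operatorname{span}\{BC^ip^0,BC^ia:1\le i\le r\}\oplus E_r .$$

Since $B^2C=I-C$, equations (13) send any point with $(p,q)\in(X_r+E_{r+1})\times(Y_r+E_{r+1})$ to a point with $(p',q')\in X_{r+1}\times Y_{r+1}$.

Run the algorithm against the first problem, building the changes of variables $U$ and $V$ along the way. Initially $U$ is the identity on $X_0$. Before query $r+1$, they are isometries defined on $X_r$ and $Y_r$. Choose their values at the next coordinate vector of the third summand so that their ranges contain the $p$- and $q$-parts of the query. Extend them isometrically to $X_{r+1}$ and $Y_{r+1}$, and answer according to (13). After $Q$ queries, extend them to orthogonal matrices.

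By Lemma 5, in the first problem $\langle C^ip^0,C^ja\rangle=0$ for $0\le i,j\le Q$. Using $B^2C=I-C$, also $\langle BC^ip^0,BC^ja\rangle=0$ for $1\le i,j\le Q$. These products vanish in the second problem too. All other inner products of the generators plainly agree in the two problems.

Matching generators therefore defines isometries from the spaces $X_Q$ and $Y_Q$ of the second problem onto those of the first. They fix $p^0$, and they preserve (13) at every query made. Compose them with $U$ and $V$, and extend the results to orthogonal matrices. This gives a version of the second problem with the same starting point and the same $Q$ answers.

The algorithm has the same output on both problems, so its error is at least $2\varepsilon$ on one of them. Since $Q=\Omega(\kappa^2\log(1/\varepsilon))$, the proof is complete. □
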